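# On the set of well-behaved parameters in convex duality

Claude

*Autonomous unpublished manuscript*

A convex perturbation scheme gives one dual problem for each value of the parameter. We assume that the parameter space is a Banach space and that the marginal function $v$ has a proper conjugate. We study the set $W$ of points of $C=\overline{\mathrm{dom}(v)}$ at which the dual is asymptotic well-behaved. When the space is separable and $v^{**}$ is finite at the locally conical points of $C$, we determine exactly which sets $W$ occur. Without these two restrictions, $W$ is meager in $C$ unless $v^{**}$ satisfies the Attouch–Brézis condition somewhere. A separable space is reflexive if and only if the points of $W$ whose dual is not inf–compact always form a Haar null set. A space contains no copy of $c_0$ if and only if $W=C$, with $C$ bounded, always forces $C$ to be a polytope.

Keywords: Convex duality, asymptotic well behavior, Attouch–Brézis condition, locally conical sets, Haar null sets, polyhedral spaces.

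## 1. Introduction

Asymptotic well behavior is a substitute for the inf–compactness of a dual problem. In this paper we fix a perturbation scheme and ask for which values of the parameter the substitute is available.

Let $X$ be a locally convex space, $Y$ a real Banach space, and $\varphi$ a closed proper convex function on $X\times Y$. The marginal function is $v(y):=\inf_x\varphi(x,y)$. We always assume that $v^*$ is proper, and we put

$$g:=v^{**},\qquad C:=\overline{\mathrm{dom}(g)}=\overline{\mathrm{dom}(v)}.$$

Every closed proper convex function $g$ on $Y$ arises in this way, from $\varphi(x,y)=g(y)$. The problem of minimizing $\varphi(\cdot,y)$ has the *dual*

$$(D_y)\qquad \inf\{f_y(y^*):y^*\in Y^*\},\qquad f_y:=v^*-\langle\cdot,y\rangle,$$

whose value is $-g(y)$. Subgradients of $f_y$ are taken in $Y$. A sequence $\{y_k^*\}$ is *stationary* if $d(0,\partial f_y(y_k^*))\to0$, and $f_y$ is *asymptotic well-behaved* if all its stationary sequences are minimizing (Auslender and Crouzeix, 1989). For $y\notin C$ there are no stationary sequences, so the set of interest is

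$$W:=\{y\in C: f_y\text{ is asymptotic well-behaved}\}.$$

The function $f_y$ is weak* inf–compact exactly when $y\in\mathrm{int}\,\mathrm{dom}(g)$, see Cominetti (1994), Prop. 2.4. These points belong to $W$. By Prop. 4.3 of the same paper, so do all points where $g$ satisfies the condition of Attouch and Brézis (1986), that is, all points of

$$R:=\{y\in\mathrm{dom}(g):\mathbb R_+(\mathrm{dom}(g)-y)\text{ is a closed subspace}\}.$$

By Baire's theorem, $R$ is the interior of $\mathrm{dom}(g)$ relative to the closed affine hull of $C$. It is therefore empty, or else open and dense in $C$.

Membership of a single point in $W$ has been studied extensively. Angleraud (1992) related it to the local conicity of $C$, and Cominetti (1994) to the second differences of $g$. Its link with global error bounds is presented in Zălinescu (2002), §3.10. The stability of such bounds under small perturbations is treated in Kruger, Ngai and Théra (2010) and Kruger, López and Théra (2018). The closest result we know on the set $W$ as a whole is due to Pauwels (2023), who states it in terms of Bregman divergences: if $g$ is a Legendre function, continuous on a compact convex body $C\subset\mathbb R^n$, then $W=C$ if and only if $C$ is a polytope.

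In §2 we collect some tools. In §3 we prove a converse to the inclusion $R\subset W$: if $R$ is empty, then for a generic $y\in C$ the function $f_y$ tends to $+\infty$ along some stationary sequence.

The main result is in §4. For $Y$ separable, the points where $C$ is locally conical split into countably many flat strata. When $g$ is finite on these strata, $W$ consists of the polyhedral strata and of a relatively closed subset of each of the others. All these closed subsets can be prescribed independently.

In §5 we show that, for $Y$ separable, well behavior implies inf–compactness at almost every point of $C$, for every scheme, exactly when $Y$ is reflexive. In §6 we show that the polytope conclusion of Pauwels holds, for $C$ bounded and with no regularity assumption on $g$, exactly in the spaces which do not contain $c_0$. We deduce that a Lipschitz convex function on any Banach space depends on finitely many linear forms if all its continuous linear perturbations are well-behaved.

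Throughout, $B(y,r)$ is an open ball, $t^+=\max\{t,0\}$, and $\delta_C$ is the indicator function of $C$. A polytope is the convex hull of a finite set.

## 2. Tangents and conical points

The first three lemmas are variants of the Brøndsted–Rockafellar theorem and of results in Angleraud (1992) and Cominetti (1994). We claim no novelty for them, but prove them in the form we need.

A *tangent at $u$* is an affine function $a=g(u)+\langle y^*,\cdot-u\rangle$ with $y^*\in\partial g(u)$. This inclusion is equivalent to $u-y\in\partial f_y(y^*)$, and it gives $a(y)=-f_y(y^*)$. Hence a point $y\in C$ belongs to $W$ if and only if for each real $\beta<g(y)$ there is $\rho>0$ such that

$$a(y)\ge\beta\quad\text{for every tangent $a$ at a point of }B(y,\rho).\tag{1}$$

LEMMA 2.1 *Let $U$ be a bounded open convex set which meets $\mathrm{dom}(g)$. On $U$, the function $g$ is the supremum of its tangents at points of $U$.*

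PROOF. By translation it suffices to assume $0\in U$ and prove the equality at $0$. The gauge $p$ of $U$ is continuous and sublinear. There are $\kappa,\mu>0$ with $\|\cdot\|\le\kappa p$ and $g\ge-\mu(1+p)$. This bound and the lower semicontinuity of $g$ give $m_n:=\inf(g+np)\to g(0)$, also when $g(0)=+\infty$.

Fix $u_0\in U\cap\mathrm{dom}(g)$. For $n>\mu$, Ekeland's principle gives a point $u_n$ which minimizes $g+np+\frac1n\|\cdot-u_n\|$ and satisfies $(g+np)(u_n)\le(g+np)(u_0)$. Thus

$$(n-\mu)p(u_n)\le\mu+g(u_0)+np(u_0).$$

Since $p(u_0)<1$, we have $u_n\in U$ for large $n$. The sum rule gives $\xi_n\in\partial p(u_n)$ and $\|\zeta_n\|_*\le1$ with $-n\xi_n-\zeta_n/n\in\partial g(u_n)$. As $\langle\xi_n,u_n\rangle=p(u_n)$, the value at $0$ of the corresponding tangent is

$$g(u_n)+np(u_n)+\langle\zeta_n,u_n\rangle/n\ge m_n-\kappa/n$$

for large $n$. ■

For $y\in C$ let $T_y:=\mathbb R_+(C-y)$. We call $y$ *conical*, with *radius* $\rho>0$, if $T_y\cap B(0,\rho)\subset C-y$. In that case $T_y$ is closed, because it coincides with $C-y$ near $0$.

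LEMMA 2.2 *If $y\in C$ satisfies (1), then*

$$t\,g(y+z)\le g(y+tz)-(1-t)\beta\qquad(\|z\|<\rho,\ 0<t<1),\tag{2}$$

*and $y$ is conical with radius $\rho$. In particular every point of $W$ is conical.*

PROOF. Each tangent $a$ at a point of $B(y,\rho)$ satisfies

$$t\,a(y+z)=a(y+tz)-(1-t)a(y)\le g(y+tz)-(1-t)\beta,$$

so (2) follows from Lemma 2.1. By (2), if $w\in\mathrm{dom}(g)$, $s>1$ and $s\|w-y\|<\rho$, then $y+s(w-y)\in\mathrm{dom}(g)$. By approximation the same holds with $C$ in place of $\mathrm{dom}(g)$. ■

For a convex function $h$ which is finite at $y$ and $y+z$, put

$$\Delta_yh(z):=h(y)-2h(y+z)+h(y+2z)\in[0,+\infty].$$

LEMMA 2.3 *A point $y\in\mathrm{dom}(g)$ belongs to $W$ if and only if $\Delta_yg(z)\to0$ as $z\to0$ with $y+z\in\mathrm{dom}(g)$. This holds if $y$ is conical and $g$ is bounded above on a neighborhood of $y$ in $C$.*

PROOF. A tangent at $y+z$ satisfies $a(y)=2a(y+z)-a(y+2z)\ge g(y)-\Delta_yg(z)$, which gives sufficiency. For necessity, take $t=1/2$ in (2). For each $\beta<g(y)$ we get $\Delta_yg(z)\le g(y)-\beta$ when $z$ is small.

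Suppose that $y$ is conical with radius $\rho$ and that $g\le\mu$ on $C\cap B(y,\rho)$. Then $g(y+z)\le(1-t)g(y)+t\mu$ whenever $0<t<1$, $z\in T_y$ and $\|z\|<t\rho$. With lower semicontinuity, this shows that $g(y+z)$ and $g(y+2z)$ tend to $g(y)$ as $z\to0$ in $T_y$. ■

DEFINITION 2.4 *For a conical point $y$ let $L_y:=T_y\cap(-T_y)$. The* stratum *of $y$ is $S_y:=\{w\in C:T_w=T_y\}$. A closed convex cone $T$ is* polyhedral *if it is the sum of $T\cap(-T)$ and a finitely generated cone. The stratum $S_y$ is* polyhedral *if $T_y$ is.*

LEMMA 2.5 *Let $y$ be conical.*

(a) *$S_y$ is an open subset of $y+L_y$, and all its points are conical.*

(b) *If $q$ is conical and $q+L_q$ meets $S_y$, then it contains $S_y$.*

(c) *Two conical points with radius $\rho$, at distance less than $\rho$, lie in the same stratum. Hence there are at most countably many strata if $Y$ is separable.*

PROOF. If $w=ty+(1-t)w'$ with $w'\in C$ and $0<t<1$, then

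$$t(C-y)\subset C-w,\tag{3}$$

so $T_y\subset T_w$. By symmetry, $T_w=T_y$ whenever the segment $[y,w]$ can be prolonged in $C$ beyond both ends. The converse also holds, since $T_w=T_y$ gives $w-y\in T_w$ and $y-w\in T_y$.

It follows that $S_y\subset y+L_y$. If $y$ has radius $\rho$, then $(y+L_y)\cap B(y,\rho)\subset S_y$, and (3) shows that each $w\in S_y$ is conical with radius $t\rho$ for some $t>0$. Applying this at every point of $S_y$ proves (a).

If a point of an open segment in $T_q$ belongs to $L_q$, then the whole segment does. This proves (b). In (c), conicity allows us to prolong the segment joining the two points beyond both ends. ■

## 3. A converse in the Attouch–Brézis case

Let $A_n$ be the set of $y\in C$ which satisfy (1) with $\beta=-n$ and $\rho=1/n$. These sets increase with $n$, and their union contains $W$. They are closed, because the ball in (1) is open and tangents are continuous. Applying (2) at $w$, with $t=1/2$, we obtain the reflection inequality

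$$g(2y-w)\le2g(y)+n\qquad(w\in A_n,\ \|y-w\|<1/(2n)).\tag{4}$$

THEOREM 3.1 *If $R=\emptyset$, then for every $y$ in a dense $G_\delta$ subset of $C$ the function $f_y$ has a stationary sequence along which it tends to $+\infty$. Consequently $W$ is nonmeager in $C$ if and only if $R\ne\emptyset$, and $W\setminus R$ is always meager in $C$.*

PROOF. Suppose that some $A_n$ has nonempty interior in $C$. Choose $y\in\mathrm{dom}(g)$ and $0<\delta\le1/(2n)$ such that $U:=C\cap B(y,\delta)\subset A_n$. By (4),

$$2y-U\subset\mathrm{dom}(g)\cap B(y,\delta)\subset U.$$

Hence $U$ is symmetric about $y$ and is contained in $\mathrm{dom}(g)$. Therefore

$$\mathbb R_+(\mathrm{dom}(g)-y)=\mathbb R_+(U-y)=T_y$$

is a subspace. It is closed because $y$ is conical, so $y\in R$.

If $R=\emptyset$, it follows that $C\setminus\bigcup_nA_n$ is a dense $G_\delta$ in $C$. For $y$ in this set there is, for each $n$, a tangent $a_n$ at a point of $B(y,1/n)$ with $a_n(y)<-n$. The slopes $y_n^*$ of these tangents form a stationary sequence with $f_y(y_n^*)>n$.

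If $R\ne\emptyset$, then $R$ is an open dense subset of $C$ contained in $W$. The remaining assertions follow. ■

## 4. The possible sets of well-behaved parameters

We now consider the schemes which satisfy

$$(H)\qquad g\text{ is finite at every conical point of }C.$$

This holds, for instance, whenever $\mathrm{dom}(v)$ is closed.

THEOREM 4.1 *Let $C$ be a nonempty closed convex subset of a separable Banach space $Y$. For a set $V\subset C$ the following are equivalent:*

(a) *There is a scheme with $\overline{\mathrm{dom}(v)}=C$ which satisfies $(H)$ and has $W=V$.*

(b) *$V$ consists of conical points, contains every polyhedral stratum, and meets every stratum in a relatively closed set.*

Polyhedral points are known to govern the automatic continuity of closed convex functions, see Gale, Klee and Rockafellar (1968) and, in Banach spaces, Ernst (2017). This accounts for the second condition in (b). To realize a given $V$, we must spoil the good behavior on part of a stratum and preserve it on the rest, for all strata at once. The next lemma keeps the strata from interfering with each other.

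LEMMA 4.2 *Let $T\subset Y$ be a closed convex cone which is not polyhedral, and let $L=T\cap(-T)$. Given finitely many $b_i\in T\setminus L$ and $r>0$, there is $\ell\in L^\perp$ which is positive at some point of $T$ and satisfies*

$$\ell(b_i+z)\le0\qquad\text{for all $i$ and all }z\in T\cap B(0,r).$$

PROOF. Passing to $Y/L$ we may assume $L=\{0\}$. Since $T\ne\{0\}$, we may also assume that there is at least one $b_i$. Separating each $-b_i$ from $T$ and adding the functionals, we get $\psi\in Y^*$ with $\psi\ge0$ on $T$ and $\psi(b_i)>0$ for all $i$. Let $K:=\{z\in T:\psi(z)=1\}$.

If $K$ is unbounded, some $\ell_0\in Y^*$ is unbounded above on $K$. Then $\ell=\ell_0-\lambda\psi$ is positive somewhere on $K$ for every $\lambda>0$. For large $\lambda$,

$$\ell(b_i+z)\le\|\ell_0\|_*(\|b_i\|+r)-\lambda\psi(b_i)\le0.$$

If $K$ is bounded, then $\psi>0$ on $T\setminus\{0\}$, so $T=\mathbb R_+K$. As $T$ is not polyhedral, $K$ is strictly larger than the convex hull of the points $b_i/\psi(b_i)$. By separation there is $\ell_0\in Y^*$ such that $s:=\sup_K\ell_0$ satisfies $\ell_0(b_i)<s\psi(b_i)$ for all $i$. For $\eta>0$, the functional $\ell=\ell_0-(s-\eta)\psi$ is positive somewhere on $K$. Since $\ell_0\le s\psi$ on $T$, for small $\eta$ we have

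$$\ell(b_i+z)\le\ell_0(b_i)-s\psi(b_i)+\eta\|\psi\|_*(\|b_i\|+r)\le0.\qquad■$$

PROOF OF THEOREM 4.1. $(a)\Rightarrow(b)$ The points of $W$ are conical by Lemma 2.2.

Let $y$ lie in a polyhedral stratum, say $T_y=L_y+\sum_{i=1}^k\mathbb R_+b_i$. This cone is the inverse image of a finitely generated cone in $Y/L_y$, so all its points are conical for it. Hence all points of $C$ near $y$ are conical, and $g$ is finite there by $(H)$. After rescaling we may assume $g(y+b_i)<+\infty$. Moreover $g$ is continuous on $S_y$, being closed, convex and finite on this open subset of the complete affine space $y+L_y$.

By Carathéodory's theorem in $Y/L_y$, there is $\kappa>0$ such that every $z\in T_y$ can be written as $l+\sum\lambda_ib_i$, with $l\in L_y$, $\lambda_i\ge0$ and $\|l\|+\sum\lambda_i\le\kappa\|z\|$. Now $y+z$ is the midpoint of $y+2l$ and $y+2\sum\lambda_ib_i$. Thus $g$ is bounded above near $y$ in $C$, and $y\in W$ by Lemma 2.3.

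Next let $S$ be any stratum, and let $y\in S$ be a limit of points of $W\cap S$. As before, $g$ is continuous on $S$. Take $w\in W\cap S$ so close to $y$ that $w':=2w-y$ and $y':=2y-w$ lie in $S$. Fix $\beta<g(w)$. For small $z$, convexity and (2) at $w$ with $t=1/8$ give

$$\begin{aligned}
g(y+2z)&\le\tfrac12g(w+4z)+\tfrac12g(y')\\
&\le4g(w+z/2)-\tfrac72\beta+\tfrac12g(y')\\
&\le2g(y+z)+2g(w')-\tfrac72\beta+\tfrac12g(y').
\end{aligned}$$

Letting $z\to0$ with $y+z\in\mathrm{dom}(g)$, and then $\beta\uparrow g(w)$, we find

$$\limsup\Delta_yg(z)\le g(y)+2g(w')+\tfrac12g(y')-\tfrac72g(w).$$

The right hand side tends to $0$ as $w\to y$. By Lemma 2.3, $y\in W$.

$(b)\Rightarrow(a)$ We construct $g$ and take $\varphi(x,y)=g(y)$.

*Step 1: a countable family of neighborhoods.* By Lemma 2.5(c) there is a sequence $\{p_i\}_{i\ge1}$ which is dense in $C$ and meets every stratum. Put

$$N_{i,k}:=\{u\in\tfrac1kp_i+(1-\tfrac1k)C:\|u\|\le k\}.$$

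These subsets of $C$ increase with $k$, and they contain $p_i$ for large $k$.

If $y$ is conical and $p_i\in S_y$, then $N_{i,k}$ is a neighborhood of $y$ in $C$ for large $k$. Indeed, write $y=tp_i+(1-t)y'$ with $y'\in C$ and $0<t<1$. For $u\in C$ near $y$ we have $2u-y\in C$, so

$$u=\tfrac t2p_i+\tfrac{1-t}2y'+\tfrac12(2u-y)\in\tfrac t2p_i+(1-\tfrac t2)C.$$

*Step 2: definition of $g$.* By (b), Lemma 2.5 and separability, the set of conical points outside $V$ is a union of sets

$$O_j=(w_j+L_{w_j})\cap B(w_j,r_j)\subset S_{w_j},\qquad j\in J\subset\{1,2,\dots\},$$

where each $w_j$ is conical and $T_{w_j}$ is not polyhedral. We write $M_j:=w_j+L_{w_j}$.

Let $j\in J$ and $n\ge j$. For $u\in N_{i,n}$, the vector $u-w_j$ is the sum of $(p_i-w_j)/n$ and an element of $T_{w_j}$ whose norm is bounded independently of $u$. Lemma 4.2 and a rescaling therefore give $\ell_{j,n}\in L_{w_j}^\perp$ such that

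$$\sup\{\ell_{j,n}(z):z\in T_{w_j},\ \|z\|<1\}>n,\tag{5}$$

$$\ell_{j,n}(u-w_j)\le0\quad\text{if }u\in N_{i,n},\ i\le n\text{ and }p_i\notin M_j.\tag{6}$$

With $\epsilon_j:=2^{-j}/(1+\|w_j\|)$, define

$$s_j(z):=\sup_{n\ge j}\ell_{j,n}(z)^+,\qquad g_j(u):=\big(s_j(u-w_j)+\|u-w_j\|-r_j\big)^+,$$

$$g:=\delta_C+\sum_{j\in J}\epsilon_jg_j.$$

All these functions are closed, convex and nonnegative. Each $s_j$ is positively homogeneous and invariant under translations by $L_{w_j}$.

*Step 3: the domain of $g$.* Fix $i$, and split $J$ into $J_0:=\{j:p_i\in M_j\}$ and $J_1:=J\setminus J_0$. Let $k\ge i$. By (6), for $j\in J_1$ and $u\in N_{i,k}$ only the indices with $j\le n<k$ contribute to $s_j(u-w_j)$. There are finitely many such pairs $(j,n)$. Hence

$$G:=\sum_{j\in J_1}\epsilon_jg_j\quad\text{is finite and Lipschitz on }N_{i,k}.\tag{7}$$

For $j\in J_0$ we have $g_j(p_i)\le\|p_i-w_j\|$. So $g(p_i)<+\infty$ for every $i$, and $\overline{\mathrm{dom}(g)}=C$.

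Now let $y$ be conical. Choose $i$ with $p_i\in S_y$, and $k\ge i$ such that $N_{i,k}$ is a neighborhood of $y$ in $C$. By Lemma 2.5(b), $J_0=\{j:y\in M_j\}$. For $j\in J_0$ put $c_j:=\|y-w_j\|-r_j$. Since $s_j(y+z-w_j)=s_j(z)$, the value $g_j(y+z)$ is finite exactly when $s_j(z)$ is, and then

$$\big|g_j(y+z)-(s_j(z)+c_j)^+\big|\le\|z\|.\tag{8}$$

Taking $z=0$ and using (7), we get $g(y)<+\infty$. Thus $(H)$ holds.

*Step 4: $W=V$.* Both sets consist of conical points, so we keep the point $y$ and the notation of Step 3. If $z$ is small and $y+z\in\mathrm{dom}(g)$, then $y+z$ and $y+2z$ belong to $N_{i,k}$, and

$$\Delta_yg(z)=\Delta_yG(z)+\sum_{j\in J_0}\epsilon_j\Delta_yg_j(z).\tag{9}$$

All terms are nonnegative, and $\Delta_yG(z)=O(\|z\|)$ by (7).

Suppose $y\in V$. Then $y$ lies in no $O_j$, so $c_j\ge0$ for every $j\in J_0$. By (8) and the homogeneity of $s_j$ we have $\Delta_yg_j(z)\le4\|z\|$. Hence $\Delta_yg(z)=O(\|z\|)$, and $y\in W$ by Lemma 2.3.

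Suppose $y\notin V$. Then $y\in O_j$ for some $j$, so that $j\in J_0$, $c_j<0$ and $T_y=T_{w_j}$. Let $\rho$ be a radius for $y$. By (5) and the density of $\mathrm{dom}(g)$ in $C$, for each $n\ge j$ there is $z_n$ with

$$\|z_n\|<\rho,\qquad y+z_n\in\mathrm{dom}(g),\qquad n\rho<s_j(z_n)<+\infty.$$

The vectors $z_n':=|c_j|z_n/s_j(z_n)$ tend to $0$ and satisfy $s_j(z_n')=|c_j|$. By convexity, $y+z_n'\in\mathrm{dom}(g)$ for large $n$. From (8) we get

$$g_j(y)=0,\qquad g_j(y+z_n')\to0,\qquad g_j(y+2z_n')\to|c_j|.$$

By (9), $\liminf\Delta_yg(z_n')\ge\epsilon_j|c_j|>0$, and $y\notin W$ by Lemma 2.3. ■

REMARK. Let $C\subset\mathbb R^4$ be the product of a line and a three-dimensional circular cone. Its strata are its interior and its edge $\mathbb R\times\{0\}$. Under $(H)$, the possible sets $W$ are thus the unions of the interior with an arbitrary closed subset of the edge, for example a Cantor set.

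REMARK. In (a) one cannot always require $\mathrm{dom}(g)=C$. In the positive cone of $\ell^2$, the conical points are the finitely supported ones and no stratum is polyhedral. So $V=\emptyset$ satisfies (b). But if $g$ is finite on the whole cone, Baire's theorem makes it locally bounded on a dense relatively open subset. Then $W$ is dense in $C$ by Lemma 2.3.

## 5. Almost every parameter and reflexivity

In this section $Y$ is separable. A set is *Haar null* if it lies in a Borel set all of whose translates are null for one Borel probability measure. We use the following facts.

* Countable unions of Haar null sets are Haar null. If a Borel set $Q$ is not Haar null, then $Q-Q$ is a neighborhood of $0$ (Christensen, 1972).
* In a separable reflexive space, every closed convex set with empty interior is Haar null (Matoušková, 2001).

Let $W_0:=W\setminus\mathrm{int}\,\mathrm{dom}(g)$. This is the set of points of $C$ whose dual is well-behaved without being inf–compact.

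THEOREM 5.1 *Let $Y$ be a separable Banach space.*

(a) *For every scheme, $W_0\cap\mathrm{dom}(g)$ is Haar null.*

(b) *$W_0$ is Haar null for every scheme if and only if $Y$ is reflexive.*

PROOF. Let $P\subset W_0\cap A_n$ be nonempty, with diameter at most $1/(5n)$, and let $Q$ be its closed convex hull. A point within distance $1/(2n)$ of $Q$ lies in $B(w,1/n)$ for every $w\in P$. Any tangent at such a point is at least $-n$ on $P$, hence on $Q$. Therefore $Q\subset A_{2n}$.

(a) The set $W_0\cap\mathrm{dom}(g)$ is a countable union of such sets $P$, with $n$ depending on $P$, on which moreover $g\le n$. Then $g\le n$ on $Q$. By (4), $g\le4n$ on $2Q-Q=Q+(Q-Q)$. If $Q$ were not Haar null, we would get $P\subset\mathrm{int}\,\mathrm{dom}(g)$, contrary to $P\subset W_0$.

(b) The set $W_0$ is a countable union of sets $P$ as in the first paragraph. For reflexive $Y$ it thus suffices to show that $Q$ has empty interior. Otherwise we may choose $y\in\mathrm{dom}(g)\cap\mathrm{int}\,Q$. By (4), $2y-Q\subset\mathrm{dom}(g)$. Hence $\mathrm{dom}(g)$ has interior points, and $\mathrm{int}\,\mathrm{dom}(g)=\mathrm{int}\,C=S_y$. Lemmas 2.2 and 2.5(c) give $P\subset S_y$, again a contradiction.

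Now let $Y$ be nonreflexive. We use a system of the type introduced by James (1964), which also underlies the non Haar null convex sets of Matoušková and Stegall (1996). Take $\xi\in Y^{**}$ with $d(\xi,Y)>1$ and a dense sequence $\{d_n\}$ in $Y$. Inductively, choose $e_n^*$ with $\|e_n^*\|_*\le1$ and $\xi(e_n^*)=1$, vanishing at $d_1,\dots,d_n,e_1,\dots,e_{n-1}$. This is possible because $\xi$ is at distance greater than $1$ from the span of these vectors. Then choose $e_n\in Y$, by Helly's theorem, with $\|e_n\|\le\|\xi\|+1$ and $\langle e_k^*,e_n\rangle=1$ for $k\le n$.

Write $y[n]:=\langle e_n^*,y\rangle$. Then $y[n]\to0$ uniformly on compact sets. Also $e_m[n]$ equals $1$ for $n\le m$ and $0$ for $n>m$. Put

$$g(y):=\sum_ny[n]^+,\qquad K:=\{y:y[n]\ge0\text{ for all }n\}.$$

The function $g$ is closed, sublinear and finite at each $d_n$, so $C=Y$. For all $y$ and $\epsilon>0$ we have $g(y+\epsilon e_m)\to+\infty$. Thus $g$ is nowhere locally bounded, $\mathrm{int}\,\mathrm{dom}(g)=\emptyset$, and $W_0=W$.

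Let $y\in K$, and let $a$ be a tangent at $u$. Since $g$ is sublinear, $a$ is linear, and

$$a(y)=a(u)-a(u-y)\ge g(u)-g(u-y)=\sum_n\big(u[n]^+-(u[n]-y[n])^+\big).$$

The $n$-th term is nonnegative and tends to $y[n]$ as $u\to y$. By Fatou's lemma, (1) holds for every $\beta<g(y)$ with a suitable $\rho$. Hence $K\subset W_0$.

Finally, let $\Gamma$ be a nonempty compact set and put $\eta_n:=\sup\{|y[k]|:y\in\Gamma,\ k\ge n\}$, so that $\eta_n\downarrow0$. The vector $w:=\sum_m(\eta_m-\eta_{m+1})e_m$ satisfies $w[n]=\eta_n$, whence $\Gamma+w\subset K$. Every Borel probability measure on $Y$ gives positive mass to some compact set, so $K$ is not Haar null. ■

## 6. Well behavior at every parameter

We return to an arbitrary Banach space. All the problems $(D_y)$, $y\in Y$, are well-behaved exactly when $W=C$. Also, $C$ is bounded exactly when $v^*$ is Lipschitz on $Y^*$.

A norm is *polyhedral* if the unit ball of every finite dimensional subspace is a polytope. By Fonf (1981), an infinite dimensional Banach space with a polyhedral norm contains an isomorphic copy of $c_0$. Unit balls which are conical at every point were considered by Amir and Deutsch (1972) under the name quasi-polyhedral.

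THEOREM 6.1 *For a Banach space $Y$ the following are equivalent:*

(a) *$Y$ contains no isomorphic copy of $c_0$.*

(b) *For every scheme with $C$ bounded and $W=C$, the set $C$ is a polytope.*

PROOF. $(a)\Rightarrow(b)$ If $y$ is conical with radius $\rho$ for a convex set, no point of $B(y,\rho)$ other than $y$ is extreme. Hence a finite dimensional compact convex set which is conical at every point is a polytope.

Let $C$ be bounded and $W=C$. By Theorem 3.1, $R\ne\emptyset$, and after a translation $0\in R$. Then $C$ is a neighborhood of $0$ in the closed subspace $E:=\mathbb R_+C$. So $C\cap(-C)$ is the unit ball of an equivalent norm on $E$.

By Lemma 2.2, $C$ is conical at every point. This property passes to $C\cap(-C)$ and to its intersections with subspaces, so the new norm is polyhedral. By (a) and Fonf's theorem, $E$ is finite dimensional. Therefore $C$ is a polytope.

$(b)\Rightarrow(a)$ Suppose that $c_0$ embeds in $Y$, and let $C$ be the image of its closed unit ball. Near each of its points this ball is defined by finitely many linear inequalities, so every point of $C$ is conical. For $g=\delta_C$, Lemma 2.3 gives $W=C$, although $C$ is not a polytope. ■

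The restriction on the space disappears when the perturbations range over a whole dual space.

COROLLARY 6.2 *Let $h$ be a Lipschitz convex function on a Banach space $Z$. Suppose that $h-z^*$ is asymptotic well-behaved for every $z^*\in Z^*$. Then $\overline{\mathrm{dom}(h^*)}$ is a polytope. In particular, $h$ is a function of finitely many continuous linear forms.*

PROOF. Take $Y=Z^*$ and $g=h^*$, so that $C$ is bounded. For $y\in C$ and $\beta<g(y)$, the hypothesis gives $\rho>0$ such that (1) holds for the tangents whose slope is in $Z$.

Let $a$ be a tangent at $u\in B(y,\rho)$ with slope $z^{**}\in Z^{**}$. By Rockafellar (1970), Prop. 1, there are nets $z_\alpha\in Z$ and $u_\alpha\in\partial h(z_\alpha)$ with $z_\alpha\to z^{**}$ weak* and $u_\alpha\to u$ in norm. The corresponding tangents $a_\alpha$ eventually satisfy

$$\beta\le a_\alpha(y)=a_\alpha(u)+\langle z_\alpha,y-u\rangle\le g(u)+\langle z_\alpha,y-u\rangle.$$

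The last expression tends to $a(y)$. Thus (1) holds for all tangents, and $W=C$.

Subtracting a linear form from $h$, we may assume $0\in R$. As in the previous proof, $E=\mathbb R_+C$ is a closed subspace with an equivalent polyhedral norm. The function $g$ is bounded above on a closed ball of $E$ centered at $0$. Since $g$ is weak* lower semicontinuous, the weak* closure of this ball lies in $\mathrm{dom}(g)\subset E$. By the Krein–Šmulian theorem $E$ is weak* closed, so it is a dual space.

If $E$ were infinite dimensional, it would contain $c_0$. A dual space containing $c_0$ contains $\ell^\infty$ (Bessaga and Pełczyński, 1958), hence $\ell^2$. Then $\ell^2$ would have an equivalent polyhedral norm, contradicting Fonf's theorem. So $E$ is finite dimensional and $C$ is a polytope. The last assertion follows from $h(z)=\sup_{y\in C}[\langle z,y\rangle-g(y)]$. ■

REMARK. The Lipschitz condition on $h$ cannot be replaced by one on its gradient. In $\ell^2$ the set $C=\{y:|y_n|\le1\text{ for all }n\}$ is conical at every point. For $g=\frac12\|\cdot\|^2+\delta_C$, Lemma 2.3 gives $W=C$. The function $h=g^*$ has a Lipschitz gradient and is not a function of finitely many linear forms.
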